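# A NEAREST POINT PROOF OF EXISTENCE AND PENALTY CONVERGENCE FOR A PDE-CONSTRAINED GENERALIZED NASH EQUILIBRIUM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hintermüller and Surowiec studied a game with quadratic tracking costs in which the players control a common Poisson equation under pointwise control bounds and a shared state constraint. Under a uniform constraint qualification, they obtained an equilibrium as the weak limit of a sequence of equilibria of penalized games. We give a short proof of this theorem from the Hilbert projection theorem alone. After completing a square and adding a slack variable, the penalized equilibria are the elements of least norm in a decreasing family of closed convex sets. The whole family therefore converges strongly to an equilibrium, provided only that a feasible strategy exists. Under a Slater condition, $W^{1,r}$-regularity of the state with $r$ above the dimension, and continuity of the obstacle, the subsequential convergence of the optimality systems is recovered as well.

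**Key words:** *generalized Nash equilibrium problem, PDE-constrained optimization, state constraints, Moreau-Yosida penalty, metric projection*

**Mathematics Subject Classification:** *49J, 49M, 90C, 91A*

## 1 Introduction

When several agents steer one physical system and must all respect a bound on its state, the choices open to each depend on what the others do. The result is a generalized Nash equilibrium problem (GNEP) in function space. A basic model of this kind, governed by the Poisson equation, was introduced by Hintermüller and Surowiec [6]. Their main result [6, Theorem 2.6] states that, under a condition called strict uniform feasible responses (SUFR), some sequence of equilibria of penalized games converges weakly to an equilibrium of the GNEP. The proof combines the Fan-Kakutani fixed point theorem in the weak topology, a compact embedding into the continuous functions, and a recovery sequence for every unilateral deviation. A companion result [6, Theorem 2.11] passes to the limit in the optimality systems.

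Existence has since been established in other ways and in wider settings, see [2, 4, 7, 8]. The work closest to ours is that of Hintermüller, Surowiec and Kämmler [7], where games with a common observation of the state are reduced to one convex control problem; see also the account of Karl and Pörner [9, Section 2.1]. In other words, the game has a potential in the sense of [11]. The shortest route to the main theorem that we know from the literature joins this reduction to the usual analysis of the Moreau-Yosida penalty, as in [5]. One solves the penalized problems by the direct method, extracts a weakly convergent subsequence, and uses weak lower semicontinuity to show that its limit is feasible and optimal. Strong convergence of the whole path then takes a further argument.

In this paper, all of these steps are replaced by one application of the projection theorem. We write the potential and the penalty together as a squared Hilbert norm which does not depend on the penalty parameter. The parameter enters only through a closed convex set, which shrinks as the parameter grows, and the intersection of these sets describes the GNEP. The projection inequality then shows that the penalized equilibria form a Cauchy family. The proof of the main theorem uses no fixed point theorem, weak topology, compactness, subsequence, elliptic regularity or constraint qualification.

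The individual ingredients are known. The potential is that of [7]. Expressing the penalty through a slack variable is the equivalence between Moreau-Yosida regularization and virtual controls used by Krumbiegel, Neitzel and Rösch [10]. The convergence of projections onto nested convex sets is classical, cf. [3, Exercise 5.5]. Our contribution is the proof obtained by putting these together. We claim no priority for the sharper conclusions, which can also be reached along the route described above. Apart from the projection theorem and textbook facts on convex functions and Sobolev spaces, everything we use is proved below.

Section 2 contains the model, the proof of the main theorem, and the passage to the limit in the optimality systems. Section 3 records a consequence for the penalty algorithm of [6].

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $t_+:=\max(0,t)$. Inequalities between functions hold almost everywhere. The dual of $C(\overline\Omega)$ is denoted by $\mathcal M(\overline\Omega)$.

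## 2 The GNEP in Function Space

Our standing assumptions, which are implied by those of [6], are as follows.

- $\Omega\subset\mathbb R^d$ is open and bounded, and $f,\psi\in L^2(\Omega)$.
- For $i=1,\dots,N$, we have $\alpha_i>0$ and $a_i,b_i,y_d^i\in L^2(\Omega)$ with $a_i\le b_i$.
- For $i=1,\dots,N$, $\chi_i$ is the characteristic function of a measurable set $B_i\subset\Omega$.

For $g\in L^2(\Omega)$, let $Gg\in H_0^1(\Omega)$ be the weak solution of $-\Delta y=g$. The operator $G$ is bounded and self-adjoint on $L^2(\Omega)$. The state generated by $u\in L^2(\Omega)^N$ and the cost of player $i$ are

$$
y(u):=G\Big(f+\sum_{k=1}^N\chi_ku_k\Big),\qquad J_i(u):=\frac12\|y(u)-y_d^i\|^2+\frac{\alpha_i}{2}\|u_i\|^2 .
$$

We set

$$
U_i:=\{v\in L^2(\Omega)\mid a_i\le v\le b_i\},\qquad U:=\prod_{i=1}^NU_i,\qquad K:=\{u\in U\mid y(u)\ge\psi\},
$$

and call the elements of $K$ *feasible strategies*. As usual, $(v,u_{-i})$ denotes $u$ with its $i$th component replaced by $v$. In the penalized game $\mathrm{NEP}_\gamma$, $\gamma>0$, the state constraint is dropped and player $i$ has the cost

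$$
J_i^\gamma(u):=J_i(u)+\frac\gamma2\|(\psi-y(u))_+\|^2 .
$$

**Definition 2.1 (Nash Equilibrium).** A point $u\in K$ is a Nash equilibrium of the GNEP if $J_i(u)\le J_i(v,u_{-i})$ for all $i$ and all $v$ with $(v,u_{-i})\in K$. A point $u\in U$ is a Nash equilibrium of $\mathrm{NEP}_\gamma$ if $J_i^\gamma(u)\le J_i^\gamma(v,u_{-i})$ for all $i$ and all $v\in U_i$.

**Definition 2.2 (Constraint Qualifications).** The SUFR condition of [6] holds if there is an $\varepsilon>0$ such that, for every $i$ and every $u\in U$, some $v\in U_i$ satisfies $y(v,u_{-i})\ge\psi+\varepsilon$. The Slater condition holds if $y(\hat u)\ge\psi+\varepsilon$ for some $\hat u\in U$ and some $\varepsilon>0$.

Since $U\neq\emptyset$, SUFR implies the Slater condition, which in turn implies $K\ne\emptyset$.

Our tool is the projection theorem [3, Theorem 5.2], a consequence of the parallelogram law.

**Theorem 2.3 (Projection Theorem).** *A nonempty closed convex subset $C$ of a real Hilbert space has exactly one element $x$ of least norm. It satisfies $\langle x,x'-x\rangle\ge0$ or, equivalently,*

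$$
|x'-x|^2\le|x'|^2-|x|^2\qquad\forall x'\in C. \tag{2.1}
$$

With $c_i:=\alpha_i^{-1}\chi_iGy_d^i$ and $c:=(c_1,\dots,c_N)$, define

$$
E(u):=\sum_{k=1}^N\alpha_k\|u_k-c_k\|^2+\|y(u)\|^2,\qquad E_\gamma(u):=E(u)+\gamma\|(\psi-y(u))_+\|^2 .
$$

The following result contains Theorems 2.3 and 2.6 of [6].

**Theorem 2.4 (Existence and Consistency).** *For every $\gamma>0$, $E_\gamma$ has a unique minimizer $u^\gamma$ over $U$, and $u^\gamma$ is a Nash equilibrium of $\mathrm{NEP}_\gamma$. If $K\neq\emptyset$, in particular if SUFR holds, then $E$ has a unique minimizer $u^*$ over $K$, $u^*$ is a Nash equilibrium of the GNEP, and*

$$
u^\gamma\to u^*\ \text{ strongly in }L^2(\Omega)^N,\qquad \gamma\|(\psi-y(u^\gamma))_+\|^2\to0\qquad\text{as }\gamma\to+\infty. \tag{2.2}
$$

*Proof.* Since $G$ is self-adjoint, $(y(u),y_d^i)$ equals $\alpha_i(u_i,c_i)$ plus terms not involving $u_i$. Expanding the squares, we see that

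$$
2J_i-E=2J_i^\gamma-E_\gamma\quad\text{does not depend on }u_i. \tag{2.3}
$$

Hence minimizers of $E_\gamma$ over $U$ are equilibria of $\mathrm{NEP}_\gamma$, and minimizers of $E$ over $K$ are equilibria of the GNEP.

Give $L^2(\Omega)^N\times L^2(\Omega)\times L^2(\Omega)$ the Hilbert norm $|(w,y,z)|^2:=\sum_k\alpha_k\|w_k\|^2+\|y\|^2+\|z\|^2$, and let

$$
C_\gamma:=\big\{(u-c,\,y(u),\,z)\ \big|\ u\in U,\ z\ge\sqrt\gamma\,(\psi-y(u))_+\big\}.
$$

As $y(\cdot)$ is affine and continuous, these nonempty sets are convex and closed. They decrease as $\gamma$ grows, and their intersection is

$$
C_\infty=\big\{(u-c,\,y(u),\,z)\ \big|\ u\in K,\ z\ge0\big\}.
$$

Let $x^\gamma$ be the element of least norm in $C_\gamma$, where $\gamma=\infty$ is included if $K\ne\emptyset$. The squared norm of $(u-c,y(u),z)$ is $E(u)+\|z\|^2$, and for fixed $u$ it is least when $z$ equals its lower bound. Thus the minimizers $u^\gamma$ and $u^*$ exist and are unique, and

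$$
x^\gamma=\big(u^\gamma-c,\ y(u^\gamma),\ \sqrt\gamma\,(\psi-y(u^\gamma))_+\big),\qquad x^\infty=\big(u^*-c,\ y(u^*),\ 0\big).
$$

Let $K\neq\emptyset$. For $\gamma\le\delta\le\infty$ we have $x^\delta\in C_\gamma$, so (2.1) gives

$$
|x^\delta-x^\gamma|^2\le|x^\delta|^2-|x^\gamma|^2. \tag{2.4}
$$

Therefore $|x^\gamma|$ is nondecreasing and bounded by $|x^\infty|$, and by (2.4) again the family $x^\gamma$ is Cauchy as $\gamma\to+\infty$. Its limit lies in every $C_\gamma$, hence in $C_\infty$, and has norm at most $|x^\infty|$. The limit is therefore $x^\infty$, which gives (2.2). □

**Remark 2.5.** The hypothesis $K\ne\emptyset$ cannot be weakened, since equilibria are feasible by definition. The bounds $a_i,b_i$ played no role beyond making $U_i$ nonempty, closed and convex. We do not assert that $u^*$ is the only equilibrium of the GNEP.

The proof of the main theorem is now complete. We turn to the companion result on multipliers, beginning with the optimality system of the penalized game. Let

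$$
\Pi_i(t):=t-(t-b_i)_++(a_i-t)_+
$$

be the pointwise projection onto $[a_i,b_i]$.

**Proposition 2.6 (Optimality Conditions for $\mathrm{NEP}_\gamma$).** *For $\gamma>0$ and $u\in U$, set*

$$
y:=y(u),\qquad\lambda:=\gamma(\psi-y)_+,\qquad p_i:=G(y_d^i-y+\lambda). \tag{2.5}
$$

*Then $u$ is a Nash equilibrium of $\mathrm{NEP}_\gamma$ if and only if $u=u^\gamma$, and this holds if and only if*

$$
u_i=\Pi_i(\alpha_i^{-1}\chi_ip_i),\qquad i=1,\dots,N. \tag{2.6}
$$

*Proof.* The functionals $J_i^\gamma$ and $\frac12E_\gamma$ are convex and differentiable. By (2.3), they have the same gradient with respect to $u_i$, namely

$$
\alpha_i(u_i-c_i)+\chi_iG(y-\lambda)=\alpha_iu_i-\chi_ip_i .
$$

Since $U$ is a product, each of the first two statements is equivalent to

$$
\big(\alpha_i(u_i-c_i)+\chi_iG(y-\lambda),\,v-u_i\big)\ge0\qquad\forall v\in U_i,\ i=1,\dots,N. \tag{2.7}
$$

This says that $u_i$ is the $L^2$-projection of $\alpha_i^{-1}\chi_ip_i$ onto $U_i$, which is (2.6). □

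We denote the quantities (2.5) at $u=u^\gamma$ by $y^\gamma,\lambda^\gamma,p_i^\gamma$. To pass to the limit in them, we need the regularity that is also used in [6]:

**(R)** For some $r\in(d,\infty)$, $G$ is bounded from $L^2(\Omega)$ to $W_0^{1,r}(\Omega)$. Moreover, $\psi\in C(\overline\Omega)$.

In [6], the obstacle belongs to $W^{1,r}(\Omega)$ and is treated as an element of $C(\overline\Omega)$, as the complementarity condition there requires. We let $s:=r/(r-1)$ and recall that $W_0^{1,r}(\Omega)\hookrightarrow C(\overline\Omega)$. The next estimate is due to Stampacchia [12]. For completeness we include a proof, by the method of Boccardo and Gallouët [1].

**Lemma 2.7 ($L^1$ Data).** *Let $d<r<\infty$ and $s=r/(r-1)$. There is a constant $M$ such that $Gg\in W_0^{1,s}(\Omega)$ and $\|\nabla Gg\|_s\le M\|g\|_1$ for all $g\in L^2(\Omega)$.*

*Proof.* Let $p=Gg$ with $\|g\|_1=1$. If $d=1$, then $p$ vanishes on $\partial\Omega$, so $p'$ has a zero in each component of $\Omega$. Hence $|p'|\le1$, and the claim follows.

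If $d\ge2$, then $s<d/(d-1)\le2$. Thus $p\in W_0^{1,s}(\Omega)$, and we can choose $\theta\in(0,1)$ with

$$
q:=\frac{(1+\theta)s}{2-s}\le\frac{ds}{d-s}.
$$

Put $w:=1+|p|$. Testing $-\Delta p=g$ with $\operatorname{sign}(p)(1-w^{-\theta})\in H_0^1(\Omega)$, which is bounded by one, gives $\theta\int_\Omega w^{-1-\theta}|\nabla p|^2\,dx\le1$. By the inequalities of Hölder and Sobolev,

$$
\|\nabla p\|_s^2\le\|w\|_q^{1+\theta}\int_\Omega w^{-1-\theta}|\nabla p|^2\,dx\le M'\,(1+\|\nabla p\|_s)^{1+\theta},
$$

with $M'$ independent of $g$. Since $1+\theta<2$, this bounds $\|\nabla p\|_s$. □

The following result contains Theorem 2.11 of [6]. Its multiplier bound comes from the standard device of testing with a Slater point.

**Theorem 2.8 (Convergence of the Optimality Systems).** *Assume (R) and the Slater condition; the latter holds in particular under SUFR. Then $u^\gamma\to u^*$ in $L^2(\Omega)^N$ and $y^\gamma\to y^*:=y(u^*)$ in $W_0^{1,r}(\Omega)$ as $\gamma\to+\infty$. Every sequence $\gamma_n\to+\infty$ has a subsequence along which*

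$$
p_i^{\gamma_n}\rightharpoonup p_i^*\ \text{ in }W_0^{1,s}(\Omega),\qquad\lambda^{\gamma_n}\overset{*}{\rightharpoonup}\lambda^*\ \text{ in }\mathcal M(\overline\Omega),
$$

*and the limits satisfy, for $i=1,\dots,N$,*

$$
u_i^*=\Pi_i(\alpha_i^{-1}\chi_ip_i^*),\qquad-\Delta y^*=f+\sum_{k=1}^N\chi_ku_k^*, \tag{2.8}
$$

$$
-\Delta p_i^*=y_d^i-y^*+\lambda^*\quad\text{in }W^{-1,s}(\Omega), \tag{2.9}
$$

$$
\lambda^*\ge0,\qquad y^*\ge\psi,\qquad\langle\lambda^*,y^*-\psi\rangle=0. \tag{2.10}
$$

*Proof.* The convergence of $u^\gamma$ and $y^\gamma$, the state equation, and $y^*\ge\psi$ follow from Theorem 2.4 and (R). In particular, $y^\gamma\to y^*$ uniformly.

Let $\hat u$ and $\varepsilon$ be as in the Slater condition, and put $\hat y:=y(\hat u)$. Wherever $\lambda^\gamma>0$, we have $y^\gamma<\psi$ and hence $\hat y-y^\gamma\ge\varepsilon$. Taking $v=\hat u_i$ in (2.7) and summing over $i$, we obtain

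$$
\varepsilon\|\lambda^\gamma\|_1\le(\lambda^\gamma,\hat y-y^\gamma)\le\sum_{i=1}^N\alpha_i(u_i^\gamma-c_i,\hat u_i-u_i^\gamma)+(y^\gamma,\hat y-y^\gamma)\le\frac14E(\hat u).
$$

The last step applies $(\xi,\eta-\xi)\le\frac14\|\eta\|^2$ to each term. Thus $\lambda^{\gamma_n}$ is bounded in $L^1(\Omega)$, and by Lemma 2.7, $p_i^{\gamma_n}$ is bounded in the reflexive space $W_0^{1,s}(\Omega)$. This yields the subsequence, and $\lambda^*\ge0$ because $\lambda^{\gamma_n}\geq0$.

By Rellich's theorem, $p_i^{\gamma_n}\to p_i^*$ in $L^1(\Omega)$. As $\Pi_i$ is pointwise nonexpansive, (2.6) passes to the limit, which completes (2.8). For $\varphi\in C_c^\infty(\Omega)$, we can also pass to the limit in

$$
\int_\Omega\nabla p_i^{\gamma_n}\cdot\nabla\varphi\,dx=(y_d^i-y^{\gamma_n}+\lambda^{\gamma_n},\varphi).
$$

The resulting identity extends by density to $\varphi\in W_0^{1,r}(\Omega)$, which is (2.9). Finally, the uniform convergence of the states and (2.2) give

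$$
\langle\lambda^*,y^*-\psi\rangle=\lim_{n\to\infty}(\lambda^{\gamma_n},y^{\gamma_n}-\psi)=-\lim_{n\to\infty}\gamma_n\|(\psi-y^{\gamma_n})_+\|^2=0.\qquad\square
$$

## 3 The Penalty Algorithm

The outer loop of [6, Algorithm 1] solves the system (2.5)-(2.6) for penalty parameters $\gamma_k$ increasing to $+\infty$. Suppose that these systems are solved exactly and that $K\ne\emptyset$. By Proposition 2.6, the control iterates are the points $u^{\gamma_k}$. By Theorem 2.4, the entire sequence converges strongly to $u^*$, however the parameters are updated.

Inequality (2.4) with $\delta=\infty$ also bounds the error. For every $v\in K$ and $\gamma>0$,

$$
\sum_{i=1}^N\alpha_i\|u_i^\gamma-u_i^*\|^2+\|y^\gamma-y(u^*)\|^2+\gamma\|(\psi-y^\gamma)_+\|^2\le E(v)-E_\gamma(u^\gamma).
$$

The right-hand side can be evaluated as soon as a feasible strategy $v$ is known.
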